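# Exhaustive Analysis of Double Index Models with Nonpolynomial Links

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In a double index model, a linear combination of a $q$-variate response depends on continuous covariates only through a $d$-dimensional subspace, and the remaining dependence is unspecified. We study how many such subspaces one distribution can have, and how well all of them can be estimated. If the response has all moments, only finitely many subspaces carry a link that is nonpolynomial in every direction. At most $\binom{q+d-1}{d}$ have a conditional mean whose $q$th derivative is not identically zero along any real or complex direction of the subspace, and this bound is attained. A randomized eigenvalue method returns a list of this length. Suppose that the link has Hölder smoothness above $d/2$, that its nonlinearity and the covariate density are bounded below on a convex region, and that the response index has bounded conditional second moment. Then the subspace is within $O_P(n^{-1/(2q)})$ of the list, uniformly. No identifiability or rank condition is needed, and nothing is assumed about the other response directions. No list of bounded length attains a better uniform rate. The counting bound and the minimax rate extend to the first $k$ conditional moments, with $q$ replaced by $\binom{q+k-1}{k}$.

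*Key words:* canonical correlation analysis, identifiability, minimax rate, multiparameter eigenvalue problem, single index models, sufficient dimension reduction

## 1. Introduction

When a study records several outcomes together with several covariates, one often wants to describe their dependence by a few pairs of summaries. Canonical correlation analysis (Hotelling, 1936) and reduced rank regression (Anderson, 1951) do this for linear association. Both are exhaustive: the number of pairs is bounded in advance, and one eigenvalue problem delivers them all.

Let $X\in\mathbb R^p$ be the covariate and $Y\in\mathbb R^q$ the response, where $p,q\ge2$. To allow nonlinear association, Chen & Ma (2017) introduced the double single index (DSI) model
$$\alpha^{\mathrm T}Y\perp\!\!\!\perp X\mid\beta^{\mathrm T}X. \tag{1}$$
Xia (2008) had studied a counterpart for the conditional mean. Model (1) restricts only one direction of $Y$. It can therefore hold when methods that reduce the whole dependence (Li *et al.*, 2008; Iaci *et al.*, 2016) give no reduction at all.

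Chen & Ma obtained root-$n$ estimators of one pair, assuming that it is locally unique and that a derivative matrix is nonsingular. In their data example, random starting values led to two different pairs. Their discussion asks how pairs can be extracted exhaustively, including in multi-index models, without specifying the links. To our knowledge, there has been no general answer to how many solutions exist or how accurately they can all be found.

We answer these questions for links that are not polynomials of low degree. There are three main findings.

First, nonlinearity makes the answer finite, whatever the nuisance dependence. If $Y$ has all moments, only finitely many covariate subspaces occur with a link that is nonpolynomial in every direction, as the response indices range over all possibilities. When the nonlinearity is visible in the mean, the largest possible number of dimension $d$ is $\binom{q+d-1}{d}$, whatever the value of $p>d$.

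Second, under smoothness, moment and design conditions, all these subspaces can be estimated together by solving eigenvalue problems. No starting values are needed, and the conditions involve only the response index being recovered.

Third, the minimax rate is $n^{-1/(2q)}$ when the nonlinearity is visible in the mean. It is $n^{-1/\{q(q+1)\}}$ when it is visible in the first two moments. Thus the exponent is set by the number of *responses*, although all but one direction of the response is nuisance. The lower bound holds even when the subspace is globally identified. In the mean case, the same estimator attains the root-$n$ rate under a rank condition.

The results have connections to several lines of work. For $d=1$, the counting bound can be deduced from the differencing argument for ridge functions of Diaconis & Shahshahani (1984); see also Yuan (2011). Johnston *et al.* (2023) find the points of a variety in a *generic* linear subspace, whereas our subspace is arbitrary and is observed with error. Slow rates under singular information are known for likelihood models (Rotnitzky *et al.*, 2000), common features (Dovonon & Renault, 2013) and mixtures (Heinrich & Kahn, 2018). Reporting a short list follows list-decodable learning (Charikar *et al.*, 2017).

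The estimator borrows average derivatives (Härdle & Stoker, 1989), minimax balancing weights (Hirshberg & Wager, 2021) and matching across projections (Moitra & Valiant, 2010). It also uses random regularization of singular pencils (Hochstenbach *et al.*, 2019; Lotz & Noferini, 2020), and its analysis uses path continuation (Sommese & Wampler, 2005). The new argument has two parts. Every sufficiently nonlinear approximate solution is joined to an eigenvalue by a path of such solutions, and no such path can travel far.

## 2. Methodology

### 2.1. The number of reductions

Throughout, $1\le d<p$, and $\mathcal X$ is a nonempty open convex set on which $X$ has a density $f_X$ that is locally bounded away from zero. The covariate may also take values outside $\mathcal X$. For a subspace $B$, write $\Pi_B$ for its orthogonal projection and $B_{\mathbb C}$ for its complex span. Let
$$m_j(\alpha,x)=E\{(\alpha^{\mathrm T}Y)^j\mid X=x\},\qquad x\in\mathcal X.$$
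For $w\in\mathbb C^p$, let $\partial_w=\sum_iw_i\,\partial/\partial x_i$. Derivatives are taken in the sense of distributions on $\mathcal X$, so no smoothness is needed in this subsection.

We call a pair of nonzero subspaces $(A,B)$ a *reduction* if
$$\Pi_AY\perp\!\!\!\perp X\mid\Pi_BX,$$
and write $(\alpha,B)$ when $A$ is spanned by a unit vector $\alpha$. A reduction is *nonpolynomial* if, for each nonzero $w\in B$, there are $\alpha\in A$ and $j\ge1$ such that no power of $\partial_w$ annihilates $m_j(\alpha,\cdot)$. In model (1), this says only that some conditional moment is not a polynomial in the index.

The quantitative results use finitely many moments, in the spirit of Yin & Cook (2002). Fix $k\ge1$ and put
$$Q=\binom{q+k-1}{k},\qquad N=\binom{Q+d-1}{d},\qquad r=Q+d-1.$$
For a unit vector $\alpha$, we call $(\alpha,B)$ a *$k$-pair* if

(a) $m_1(\alpha,\cdot),\dots,m_k(\alpha,\cdot)$ are functions of $\Pi_Bx$;

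(b) for each nonzero $w\in B_{\mathbb C}$, there is $j\le k$ with $\partial_w^Qm_j(\alpha,\cdot)\neq0$.

Every reduction with the required moments satisfies (a). When $d=1$, condition (b) says that one of the $k$ links is not a polynomial of degree less than $Q$. In general it suffices that, for each nonzero real $w\in B$, some $\partial_w^{2Q-1}m_j(\alpha,\cdot)$ is nonzero. This follows by expanding $(\partial_w\pm\partial_{\bar w})^{2Q-1}$.

**Theorem 1.** *If $E|Y|^k<\infty$, then at most $N$ subspaces of dimension $d$ occur in $k$-pairs. If $k=1$ or $d=1$, the bound is attained by a distribution for which these pairs are nonpolynomial reductions.*

The next result removes the restriction to a fixed order and to a single response index.

**Theorem 2.** *Suppose that $Y$ has moments of all orders.*

*(i) If $(A,B)$ is a nonpolynomial reduction, then $(\alpha,B)$ is a $k$-pair for some $\alpha\in A$ and some $k$.*

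*(ii) Only finitely many subspaces $B$ occur in nonpolynomial reductions $(A,B)$.*

Theorems 1 and 2 count covariate subspaces. Response indices need not be unique, because several responses can share a subspace.

### 2.2. Construction of the estimator

Given smooth test functions $\psi_1,\dots,\psi_J$ vanishing outside $\mathcal X$ and vectors $c_1,\dots,c_J\in\mathbb R^q$, define
$$T(\alpha)_l(w_1,\dots,w_Q)=\int_{\mathcal X}E\big[\{\alpha^{\mathrm T}(Y+c_l)\}^k\mid X=x\big]\,\partial_{w_1}\cdots\partial_{w_Q}\psi_l(x)\,dx. \tag{2}$$
The shifts $c_l$ bring in the moments of order below $k$. We regard $T(\alpha)$ as an element of the space $\mathcal T$ of $\mathbb C^J$-valued symmetric $Q$-linear forms on $\mathbb C^p$, with the Frobenius norm. For $f\in\mathcal T$, write $f(v,\cdot)$ for the form obtained by fixing one argument at $v$.

Because $T(\alpha)$ is homogeneous of degree $k$ in $\alpha$, its values lie in a $Q$-dimensional subspace $V\subset\mathcal T$. Under (a), $T(\alpha)(v,\cdot)=0$ for all $v\perp B$.

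Now let $H\subset\mathbb R^p$ be a $d$-dimensional complement of $B^\perp$. For each $e\in\mathbb R^p$, there is a unique $u(e)\in H$ with $e+u(e)\perp B$, and $u(e)$ is linear in $e$. It solves
$$f(e+u,\cdot)=0\quad\text{for some }f\in V.$$
This system is overdetermined, so estimation error can destroy its nonzero solutions. Nuisance responses can also give it whole families of solutions. We handle both difficulties by randomization.

Take an orthonormal basis $f_1,\dots,f_Q$ of $V$, write $f_a=\sum_ia_if_i$, and identify $H_{\mathbb C}$ with $\mathbb C^d$ by an orthonormal basis. For $\epsilon>0$, define an injective linear map $\Lambda:\mathbb C^Q\otimes\mathbb C^{d+1}\to\mathbb C^M$ by
$$\Lambda\{a\otimes(t,u)\}=\big(a\otimes(t,u),\ \epsilon^{-1}f_a(te+u,\cdot)\big),$$
where $M$ is the number of coordinates on the right. Draw an $r\times M$ matrix $G$ with independent standard complex normal entries. We call $u\in H_{\mathbb C}$ an *eigenvalue* if
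$$G\Lambda\{a\otimes(1,u)\}=0\quad\text{for some }a\ne0. \tag{3}$$

Equation (3) has the form $(M_0+\sum_{i=1}^du_iM_i)a=0$, with $(Q+d-1)\times Q$ matrices whose entries have a joint density. A generic problem of this form has exactly $N$ eigenvalues, counted with multiplicity (Shapiro & Shapiro, 2009). They are the joint eigenvalues of commuting $N\times N$ matrices (Hochstenbach *et al.*, 2023, Theorem 2). When $d=1$, (3) is an ordinary generalized eigenvalue problem.

It remains to estimate $V$ from independent copies $(X_i,Y_i)$, $i=1,\dots,n$. From now on, $\mathcal X$ is a known bounded convex region. Fix $s>d/2$. Let $\mathcal G$ be the class of functions $g(U^{\mathrm T}x)$ on $\mathcal X$, where $U$ has $d$ orthonormal columns and $g$ has Hölder norm $\|g\|_{C^s(\mathbb R^d)}\le1$. For bounded $\varphi$, let the weights $W_i(\varphi)$ minimize the strictly convex criterion
$$\sup_{h\in\mathcal G}\Big|\sum_iW_ih(X_i)-\int_{\mathcal X}h\varphi\Big|^2+\sum_iW_i^2, \tag{4}$$
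with $W_i=0$ when $X_i\notin\mathcal X$. We estimate $\int E(Z\mid X=x)\varphi(x)\,dx$ by $\sum_iW_i(\varphi)Z_i$. Only functions of $d$ indices are balanced, so no $p$-dimensional regression or density is estimated.

Fix $\chi\in C^\infty(\mathbb R^p)$, positive on $\mathcal X$ and zero elsewhere. The procedure is as follows, with all random draws independent.

1. Take $J=r$. Draw standard normal $\omega_l\in\mathbb R^p$ and $c_l\in\mathbb R^q$, and set $\psi_l(x)=\chi(x)\exp(\omega_l^{\mathrm T}x)$. Estimate the entries of (2) with the weights (4), obtaining $\widehat T(\alpha)$. Let $\widehat V$ be a $Q$-dimensional subspace containing the $Q$ coefficients of this polynomial in $\alpha$.
2. Draw a uniformly random orthonormal basis of $\mathbb R^p$. Call its first $p-d$ vectors $e_1,\dots,e_{p-d}$, and let the others span $H$. Draw a standard normal $\theta\in\mathbb R^{p-d}$ and set $e_\theta=\sum_j\theta_je_j$.
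3. Solve (3) with $V=\widehat V$ and $\epsilon=n^{-1/2}$, for each of $e_1,\dots,e_{p-d},e_\theta$.
4. Form all matrices $\Xi=(\xi_1,\dots,\xi_{p-d})$ in which $\xi_j$ is the real part of an eigenvalue for $e_j$. For each eigenvalue $\widehat u$ for $e_\theta$, select a matrix minimizing $|\Xi\theta-\widehat u|$, and report the orthogonal complement of $\{e_j+\xi_j:j\le p-d\}$.

The result is a list $\widehat{\mathcal B}$ of at most $N$ subspaces.

### 2.3. The minimax rate

Let $\Theta(L)$ consist of the triples $(P,\alpha,B)$, where $P$ is a distribution of $(X,Y)$, $|\alpha|=1$ and $\dim B=d$, that satisfy the following conditions.

- **C1.** On $\mathcal X$, $f_X\ge1/L$ and $E\{(\alpha^{\mathrm T}Y)^{2k}\mid X\}\le L$.
- **C2.** For an orthonormal basis $U$ of $B$ and all $j\le k$, $m_j(\alpha,x)=g_j(U^{\mathrm T}x)$ with $\|g_j\|_{C^s}\le L$.
- **C3.** For each unit $w\in B_{\mathbb C}$, there are $j\le k$ and $\psi\in C_c^\infty(\mathcal X)$ with $\|\psi\|_{C^Q}\le1$ and $|\int m_j(\alpha,\cdot)\,\partial_w^Q\psi|\ge1/L$.

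Condition C3 quantifies (b). By compactness, each $k$-pair satisfies it for some $L$. None of the conditions involves any direction of $Y$ other than $\alpha$. Write
$$\operatorname{dist}(B,\widehat{\mathcal B})=\min_{\widehat B\in\widehat{\mathcal B}}\|\Pi_{\widehat B}-\Pi_B\|.$$

**Theorem 3.** *Let $s>d/2$ and $L<\infty$.*

*(i) The list $\widehat{\mathcal B}$ satisfies*
$$\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{(P,\alpha,B)\in\Theta(L)}\Pr\{\operatorname{dist}(B,\widehat{\mathcal B})>Kn^{-1/(2Q)}\}=0.$$

*(ii) Let $k=1$, fix $(P,\alpha,B)\in\Theta(L)$, and suppose that $E(|Y|^2\mid X)$ is bounded on $\mathcal X$. Suppose that for some $v\perp B$,*
$$\partial_vm_1(a,\cdot)+\partial_wm_1(\alpha,\cdot) \tag{5}$$
*is not a polynomial for any nonzero $(a,w)\in\alpha^\perp\times B$. Then $\operatorname{dist}(B,\widehat{\mathcal B})=O_P(n^{-1/2})$.*

The procedure does not depend on $L$ or on the pair. When $E|Y|^k<\infty$, Theorem 1 and a union bound show that the rate in (i) holds simultaneously for all the subspaces that $P$ has in $\Theta(L)$. A longer list would not improve this rate.

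**Theorem 4.** *For all sufficiently large $L$, every integer $N'\ge1$ and every $\gamma>0$, there is $c>0$ with the following property. For every $n$ and every possibly randomized estimator $\widetilde{\mathcal B}$ consisting of at most $N'$ subspaces,*
$$\sup_{(P,\alpha,B)\in\Theta(L)}\Pr\{\operatorname{dist}(B,\widetilde{\mathcal B})\ge cn^{-1/(2Q)}\}\ge1-\gamma.$$
*The supremum may be restricted to triples in which $(\alpha,B)$ is a nonpolynomial reduction and $B$ is the only $d$-dimensional subspace occurring in a $k$-pair.*

### 2.4. Response indices and spurious entries

The list may contain entries that correspond to no reduction. One screening step removes them and supplies the response indices.

Let $\{\varphi_l\}$ be dense, in the $C^1$ norm, in $\{\varphi\in C_c^\infty(\mathcal X):\|\varphi\|_{C^1}\le1\}$. Define
$$D_l(z)=\int E(e^{\mathrm iz^{\mathrm T}Y}\mid X=x)\nabla\varphi_l(x)\,dx,\qquad \Delta^2(\alpha,B)=\sum_{l\ge1}2^{-l}\int|\Pi_{B^\perp}D_l(t\alpha)|^2e^{-t^2}dt.$$
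Estimating $D_l$ with the weights (4) gives $\widehat\Delta$. We *retain* $(\alpha,\widehat B)$ if $|\alpha|=1$, $\widehat B\in\widehat{\mathcal B}$ and $\widehat\Delta(\alpha,\widehat B)\le1/\log n$.

**Theorem 5.** *Fix $P$ with $P(X\in\mathcal X)=1$ and $f_X\ge1/L$ on $\mathcal X$. Let $\mathcal R$ be its set of reductions $(\alpha,B)$ with $\dim B=d$.*

*(i) For each open set containing $\mathcal R$, the probability that it contains all retained pairs tends to one.*

*(ii) Let $(\alpha,B)\in\mathcal R$ and $(P,\alpha,B)\in\Theta(L)$. Suppose that, for some $C$ and all $t$, the real and imaginary parts of $E(e^{\mathrm it\alpha^{\mathrm T}Y}\mid X=\cdot)$ belong to $C(1+|t|)^C\mathcal G$. Then, with probability tending to one, $(\alpha,\widehat B)$ is retained for the entry $\widehat B$ nearest to $B$.*

The proofs are in the Appendix, apart from the constructions in Section 3.

## 3. Examples

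### 3.1. Distributions with the largest number of subspaces

Let $X$ be uniform on $\mathcal X$, and let $\eta(y)\propto\exp\{-(1+|y|^2)^{1/2}\}$ be a density on $\mathbb R^q$. Each derivative of $\eta$ is bounded by a multiple of $\eta$. Let $\mu(\alpha,x)$ be a form of degree $k$ in $\alpha$ with bounded coefficients. For small $\tau>0$,
$$f(y\mid x)=\eta(y)+\tau\,\mu(-\nabla_y,x)\,\eta(y) \tag{6}$$
is a conditional density lying between $\eta/2$ and $2\eta$.

The conditional characteristic function of $\alpha^{\mathrm T}Y$ is $\widehat\eta(t\alpha)\{1+\tau(\mathrm it)^k\mu(\alpha,x)\}$, where $\widehat\eta$ is that of $\eta$. Hence $(\alpha,B)$ is a reduction exactly when $\mu(\alpha,\cdot)$ is a function of $\Pi_Bx$. The moments of order below $k$ do not depend on $x$, and $m_k(\alpha,\cdot)$ equals $k!\tau\mu(\alpha,\cdot)$ plus a constant.

For $k=1$, choose $r=q+d-1$ linear forms $F_j$ on $\mathbb R^q$, any $q$ of which are independent. Choose also $r$ vectors $\beta_j\in\mathbb R^p$, any $d+1$ of which are independent. Put
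$$\mu(\alpha,x)=\sum_jF_j(\alpha)\sin(\beta_j^{\mathrm T}x). \tag{7}$$
For each $d$-element set $I$, there is a unit $\alpha$ with $F_j(\alpha)\ne0$ exactly when $j\in I$. Together with $B=\operatorname{span}\{\beta_j:j\in I\}$, it forms a 1-pair and a nonpolynomial reduction. This gives $\binom rd=N$ distinct subspaces.

For $d=1$, choose unit vectors $\alpha_1,\dots,\alpha_Q$ whose $k$th tensor powers are independent. Let $F_j$ be the forms of degree $k$ with $F_j(\alpha_i)=\delta_{ij}$. With pairwise nonparallel $\beta_j$, (7) gives $Q=N$ subspaces. This proves the attainment claim in Theorem 1.

### 3.2. Polynomial links

Let $Y=E(Y\mid X)+\varepsilon$, with $\varepsilon$ independent of $X$. If
$$m_1(\alpha,x)=\sum_{j=1}^q\alpha_jx_1^{q-j}x_2^{j-1},$$
then every direction in the $(x_1,x_2)$ plane belongs to a DSI pair, with a link of degree $q-1$. Thus, for $k=d=1$, the degree threshold in (b) cannot be lowered, even if one asks only for finiteness.

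Nor can (b) be replaced by local identifiability. Take $q=1+p(p-1)/2$ responses with means $|x|^2$ and $x_ix_j$, $i<j$. The DSI pairs correspond to rank-one symmetric matrices with constant diagonal. They are isolated, but there are $2^{p-1}$ covariate directions, which exceeds $q$ when $p\ge4$.

## 4. Discussion

For links satisfying (b), double index analysis shares the finite structure of canonical correlation analysis. The number of covariate subspaces is bounded in advance, and eigenvalue problems find them under C1–C3.

The cost of leaving the other responses unspecified appears in the rate. The least favourable distributions show why. If one response has mean $g(x_1)$, others may have means $x_2g'(x_1)$, $x_2^2g''(x_1)$, and so on. Changing $\alpha$ then imitates a rotation of $\beta$, and each additional response conceals one more term of the Taylor expansion. Theorem 3 shows that no other nuisance structure produces a worse rate.

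The theory has several limits. It excludes low-degree polynomial links, such as those in the first two simulation models of Chen & Ma (2017). Their third model gives a 2-pair through its variance. The dimensions and $k$ are fixed, and the constants come from compactness and Ramsey arguments. We make no claim about running time or small-sample performance. The screening result is pointwise and gives no rate for $\alpha$. Finally, we have not determined the exact maximum in Theorem 1 when both $k$ and $d$ exceed one.

## Appendix: Proofs

We repeatedly use the fact that $Z_n=O_P(1)$ if and only if $\Pr(|Z_n|>K_n)\to0$ for every $K_n\to\infty$. It is therefore enough to prove such a bound along a further subsequence of each subsequence. By dominated convergence, it is also enough to prove it conditionally on almost every value of an auxiliary variable whose law does not depend on $n$.

### A.1. Two lemmas on paths

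**Lemma 1.** *Let $V\subset\mathcal T$ have dimension $Q$. Consider a continuous path of points $(f,u)\in V\times H_{\mathbb C}$ along which*
$$\|f\|\le\ell,\qquad|e+u|\le\ell,\qquad\|f(e+u,\cdot)\|\le\epsilon,$$
*and $|f(w,\dots,w)|\ge\kappa>0$ for all unit $w\in H_{\mathbb C}$. Then the values of $u$ at the endpoints differ by at most $C\epsilon^{1/Q}$, where $C$ depends only on $\ell,\kappa,Q,d$.*

*Proof.* Let $\delta>0$ be the distance between the endpoint values. Partition the unit sphere of $H_{\mathbb C}$ into finitely many cells of diameter at most $\kappa/(2Q\ell)$. By Ramsey's theorem, there is $K$ such that every colouring of the pairs from $\{0,\dots,K\}$ by these cells has a monochromatic set of size $Q+1$.

Choose points $(f_i,u_i)$ on the path, $0\le i\le K$, with $|u_i-u_0|=i\delta/K$. Their $u$-coordinates are at least $\delta/K$ apart. Colour $i<j$ by the cell containing $(u_j-u_i)/|u_j-u_i|$, and keep a monochromatic set of $Q+1$ indices.

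The corresponding forms are linearly dependent. Solving for the one with the largest coefficient gives $f_l=\sum_{i\ne l}b_if_i$ with $|b_i|\le1$. Put $v_i=e+u_i$, and evaluate this identity at the $Q$ arguments $(v_i)_{i\ne l}$. Each $f_i$ on the right receives its own $v_i$ as an argument, so
$$|f_l\{(v_i)_{i\ne l}\}|\le Q\ell^{Q-1}\epsilon.$$
Replace the arguments $v_i$ by $v_i-v_l$, one at a time. Each replacement changes the value by at most $(2\ell)^{Q-1}\epsilon$. Hence
$$|f_l\{(u_i-u_l)_{i\ne l}\}|\le2Q(2\ell)^{Q-1}\epsilon.$$
Up to sign, the directions of these arguments lie in one cell. The left side is therefore at least $(\delta/K)^Q\kappa/2$. ∎

Let $S$ be the cone of tensors $a\otimes z$ in $\mathbb C^Q\otimes\mathbb C^{d+1}$. Its projectivization is the Segre variety, which is smooth and irreducible, of dimension $r$ and degree $N$. We use two classical facts about an injective linear image $S'\subset\mathbb C^M$ of $S$ (Mumford, 1976; Harris, 1992).

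- There is a nonzero polynomial in the $(r+1)\times M$ matrix $\Gamma$, of degree $N$ in each row, that vanishes exactly when $\ker\Gamma$ meets $S'\setminus\{0\}$. This is the Chow form.
- Where the Chow form does not vanish, $\Gamma:S'\to\mathbb C^{r+1}$ is a finite map. It is an $N$-sheeted covering outside a hypersurface of $\mathbb C^{r+1}$.

**Lemma 2.** *Let $S_n\subset\mathbb C^M$ be injective linear images of $S$, and let $R$ be a homogeneous polynomial of positive degree. Suppose that $y_n\in S_n$, $y_n\to y$ and $R(y)\ne0$. Put*
$$\mathcal K_\ell=\{z:|z|\le\ell,\ |R(z)|\ge1/\ell\}.$$
*Let $\ell_n$ be the infimum of those $\ell$ for which a path in $S_n\cap\mathcal K_\ell$ joins $y_n$ to $\ker G$. Then $\ell_n=O_P(1)$.*

*Proof.* Normalize the coefficients of the Chow forms of $S_n$ to have unit norm. Along a subsequence, the forms converge to a nonzero polynomial.

Draw independent standard complex normal $\Gamma\in\mathbb C^{(r+1)\times M}$ and $b\in\mathbb C^{r+1}$. Let $O(b)$ have $r$ orthonormal rows and satisfy $O(b)b=0$. We may take $G=O(b)\Gamma$, so that $\Gamma z=b$ implies $Gz=0$.

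Condition on a $\Gamma$ at which the limiting polynomial is nonzero. For some $\rho>0$ and all large $n$, the $n$th Chow form has no zero within distance $\rho$ of $\Gamma$. For nonzero $z\in S_n$, the matrix $\Gamma-\Gamma zz^*/|z|^2$ is such a zero. It follows that
$$|\Gamma z|\ge\rho|z|\quad\text{on }S_n. \tag{8}$$

Outside the branching hypersurface $Z_n$, define
$$\Phi_n(t,\zeta)=\prod_{z\in S_n:\ \Gamma z=\zeta}\{t-R(z)\}.$$
The coefficient of $t^{N-j}$ is holomorphic in $\zeta$. By (8), it is bounded by $C|\zeta|^{j\deg R}$, uniformly in $n$. The Riemann extension theorem and Liouville's theorem show that $\Phi_n$ is a polynomial of bounded degree with bounded coefficients. Pass to a further subsequence along which $\Phi_n\to\Phi$. The limit is monic in $t$. Let $\sigma(\zeta)$ be the coefficient of the lowest power of $t$ that appears in $\Phi$.

The preimage of $Z_n$ is a proper subvariety of $S_n$. By moving $y_n$ along a path of diameter at most $1/n$, we may thus assume that $\Gamma y_n\notin Z_n$.

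The union of the real rays from a point through a complex hypersurface has real dimension at most $2r+1$, so it is a null set. Consequently, for almost every $b$:

- each segment $\zeta_n(\tau)=(1-\tau)\Gamma y_n+\tau b$, $0\le\tau\le1$, misses $Z_n$;
- the limiting segment $\zeta(\tau)$ satisfies $\sigma\{\zeta(\tau)\}\ne0$ for $0<\tau\le1$.

Fix such a $b$. Lift $\zeta_n$ to a path $z_n(\tau)$ in $S_n$ starting at $y_n$. This path ends in $\ker G$ and is uniformly bounded by (8). It remains to bound $|R\{z_n(\tau)\}|$ from below. Note that $R\{z_n(\tau)\}$ is a continuously varying root of $\Phi_n\{\cdot,\zeta_n(\tau)\}$.

Choose $0<\delta<|R(y)|$ so that $\Phi\{\cdot,\zeta(0)\}$ has no root of modulus $\delta$. For some $\tau_0>0$ and all large $n$, the same is true of $\Phi_n\{\cdot,\zeta_n(\tau)\}$ for $\tau\le\tau_0$. Hence $|R\{z_n(\tau)\}|>\delta$ on $[0,\tau_0]$.

On $[\tau_0,1]$, $|\sigma\{\zeta(\tau)\}|$ is bounded below. The nonzero roots of $\Phi\{\cdot,\zeta(\tau)\}$ therefore have modulus at least $2\delta'$, for some $0<\delta'<\delta$. For large $n$, no root of $\Phi_n\{\cdot,\zeta_n(\tau)\}$ has modulus $\delta'$ on this interval. By continuity, $|R\{z_n(\tau)\}|>\delta'$ along the whole path. Thus $\limsup_n\ell_n<\infty$ for almost every $b$. ∎

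### A.2. Stability of the eigenvalues

**Proposition 1.** *Fix $J$, $H$ and $e$. Let $\epsilon_n\to0$, $T_n\to T$ in $\mathcal T$ and $u_n\to u$ in $H_{\mathbb C}$. Suppose that*
$$T_n(e+u_n,\cdot)=0,\qquad T(w,\dots,w)\ne0\quad\text{for all nonzero }w\in H_{\mathbb C}.$$
*Let $V_n$ be $Q$-dimensional subspaces which, together with their orthonormal bases, are independent of $G$, and suppose that $\operatorname{dist}(T_n,V_n)=O_P(\epsilon_n)$. Then problem (3), formed with $V_n$ and $\epsilon_n$, has an eigenvalue within $O_P(\epsilon_n^{1/Q})$ of $u_n$.*

*Proof.* It suffices to treat arbitrary deterministic subspaces and bases with $\operatorname{dist}(T_n,V_n)\le K\epsilon_n$. Indeed, choosing nearly worst cases makes the conclusion uniform over them, and we can then condition on $V_n$.

Pass to a subsequence along which the bases $f_i^n$ converge to $f_i$. Let $f^n_{a_n}$ be the projection of $T_n$ on $V_n$. Then $a_n\to a_\infty$, where $f_{a_\infty}=T$. The points $y_n=\Lambda_n\{a_n\otimes(1,u_n)\}$ are bounded, because
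$$f^n_{a_n}(e+u_n,\cdot)=(f^n_{a_n}-T_n)(e+u_n,\cdot)=O(\epsilon_n).$$
We may assume that $y_n\to y$.

The $J$ components of $w\mapsto T(w,\dots,w)$ have no common nonzero root in $H_{\mathbb C}$. The same is then true of $d$ generic linear combinations of them. Fix such combinations. Let $a(z)$ be the coordinate projection that reads $ta$ from the first block of $z=\Lambda_n\{a\otimes(t,u)\}$. Let $R(z)$ be the resultant of the chosen $d$ combinations of the components of $f_{a(z)}(w,\dots,w)$. This is a homogeneous polynomial, which vanishes exactly when those $d$ forms have a common nonzero root. In particular, $R(y)\ne0$.

By compactness, there is $\kappa=\kappa(\ell)>0$ such that
$$|f_{a(z)}(w,\dots,w)|\ge2\kappa\quad\text{for }z\in\mathcal K_\ell\text{ and unit }w\in H_{\mathbb C}.$$
For large $n$, the bound $\kappa$ holds with $f^n$ in place of $f$. Each point of $\Lambda_nS\cap\mathcal K_\ell$ can thus be written continuously as $\Lambda_n\{a\otimes(1,u)\}$, where
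$$2\kappa\le|a|\le\ell,\qquad|u|\le\ell/(2\kappa),\qquad\|f_a^n(e+u,\cdot)\|\le\ell\epsilon_n. \tag{9}$$
By Lemma 2, if $\ell$ is large, then with probability as close to one as desired a path of such points leads from $u_n$ to an eigenvalue. Lemma 1 completes the proof. ∎

### A.3. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Suppose that $(\alpha_i,B_i)$, $0\le i\le N$, are $k$-pairs with distinct subspaces of dimension $d$.

By (b) and the binomial theorem, for each unit $w\in(B_i)_{\mathbb C}$ there are $\psi\in C_c^\infty(\mathcal X)$ and $c$ for which (2) is nonzero at $\alpha_i$ and $(w,\dots,w)$. By compactness, finitely many $(\psi_l,c_l)$ suffice for all $i$ and $w$. Let $V$ be a $Q$-dimensional space containing all the resulting $T(\alpha)$.

Choose $H$ complementary to every $B_i^\perp$. The form $T(\alpha_i)$ depends on its arguments only through $\Pi_{B_i}$, which maps $H$ isomorphically onto $B_i$. Hence $T(\alpha_i)(w,\dots,w)\ne0$ for nonzero $w\in H_{\mathbb C}$.

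The maps $e\mapsto e+u_i(e)$ are the projections onto $B_i^\perp$ along $H$. They are distinct, so we can choose $e$ for which the $u_i(e)$ are distinct. Apply Proposition 1 for each $i$, with $V_n=V$ and $\epsilon_n=1/n$. The same $N$ eigenvalues must approach $N+1$ distinct points in probability, which is impossible. Attainment was shown in Section 3.1. ∎

*Proof of Theorem 2.* (i) Put $m^{(k)}(\alpha)=\{m_j(\alpha,\cdot)\}_{j\le k}$. Let $\mathcal V_k$ be the finite-dimensional complex span of $\{m^{(k)}(\alpha):\alpha\in A\}$. Let $I_k$ be the ideal of constant-coefficient differential operators that annihilate $\mathcal V_k$.

The sets $\mathcal N_k=\{w\in\mathbb C^p:\partial_w\in\sqrt{I_k}\}$ are subspaces. They are closed under conjugation and decrease with $k$, so they stabilize. Since the reduction is nonpolynomial, $\mathcal N_k\cap B_{\mathbb C}=\{0\}$ for some $k$.

The radical $\sqrt{I_k}$ is the intersection of finitely many prime ideals $\mathfrak p$. For each of them, the elements of $\mathcal V_k$ annihilated by some operator outside $\mathfrak p$ form a subspace. This subspace is proper. Otherwise, a product of such operators over a basis would lie in $I_k\setminus\mathfrak p$.

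The map $m^{(k)}$ is polynomial, and its values span $\mathcal V_k$. Hence some nonzero $\alpha\in A$ has $m^{(k)}(\alpha)$ outside all these subspaces. If $\partial_w^Qm^{(k)}(\alpha)=0$, then $\partial_w$ belongs to every $\mathfrak p$, and so $w\in\mathcal N_k$. This proves (b). Rescaling $\alpha$ does not affect the conclusion, and (a) is immediate.

(ii) There is only one subspace of dimension $p$, so fix $d<p$. Consider the set of $(\alpha,\Pi_B)$ with $|\alpha|=1$, $\dim B=d$ and
$$(I-\Pi_B)\nabla m_j(\alpha,\cdot)=0\quad\text{for all }j.$$
These are polynomial equations in $(\alpha,\Pi_B)$, so the set is real algebraic by Hilbert's basis theorem. It is therefore a finite union of connected real analytic submanifolds (Bochnak *et al.*, 1998, Proposition 2.9.10).

Suppose that one of these submanifolds contains a $k$-pair. Condition (b) is open, since it requires a polynomial map into a finite-dimensional space not to vanish on the unit sphere of $B_{\mathbb C}$. All nearby points of the submanifold are thus $k$-pairs. By Theorem 1, $\Pi_B$ is constant near the given point. By analyticity, it is constant on the whole submanifold. Together with (i), this proves (ii). ∎

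### A.4. Weights and test functions

**Lemma 3.** *Suppose that $f_X\ge1/L$ on $\mathcal X$. The minimum of (4) has expectation at most $C\|\varphi\|_\infty^2/n$, uniformly in the distribution. Moreover, let*
$$E_n=\sum_iW_i(\varphi)Z_i-\int_{\mathcal X}E(Z\mid X=x)\varphi(x)\,dx.$$

*(i) If $E(Z\mid X=\cdot)\in K\mathcal G$ and $\operatorname{var}(Z\mid X)\le K^2$ on $\mathcal X$, then $E(E_n^2)\le CK^2\|\varphi\|_\infty^2/n$.*

*(ii) For a fixed distribution with $E(Z^2\mid X)$ bounded on $\mathcal X$, $E_n\to0$ in probability.*

*Proof.* Insert the weights $\varphi(X_i)1_{\mathcal X}(X_i)/\{nf_X(X_i)\}$ in (4). The second term is at most $L^2\|\varphi\|_\infty^2/n$. The first is the squared supremum of a centred empirical average.

The class $\mathcal G$ has sup-norm entropy $O(\delta^{-d/s})$ at radius $\delta$, since discretizing $U$ adds only a logarithmic term. As $s>d/2$, the entropy integral is finite. The expectation of the first term is therefore $O(\|\varphi\|_\infty^2/n)$ (van der Vaart & Wellner, 1996, Theorems 2.7.1 and 2.14.1).

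Part (i) follows from the bias–variance decomposition given the covariates.

For (ii), the noise term is $O_P(n^{-1/2})$. The span of $\mathcal G$ contains all trigonometric polynomials. We can thus approximate the regression function by an element of this span to within $\delta$ in $L^2(P_X|_{\mathcal X})$. The error for the approximant tends to zero by (i). By the Cauchy–Schwarz inequality and the lower bound on $f_X$, the remainder contributes at most $C\delta$ in expectation. Let $\delta\to0$. ∎

**Lemma 4.** *Let $h_i$ be finitely many bounded functions, and let $\mathcal D_i$ be homogeneous constant-coefficient differential operators of order $Q$. If $\sum_i\mathcal D_ih_i\ne0$ on $\mathcal X$, then*
$$\sum_i\int h_i\,\mathcal D_i(\chi e^{\omega^{\mathrm T}x})\,dx\ne0\quad\text{for almost every }\omega.$$

*Proof.* The expression is analytic in $\omega$. Suppose that it vanishes identically. Differentiating at zero shows that it also vanishes with any polynomial in place of the exponential. By $C^Q$ approximation, the same holds for $\psi/\chi$, for any $\psi\in C_c^\infty(\mathcal X)$. This gives $\sum_i\mathcal D_ih_i=0$, a contradiction. ∎

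### A.5. Proof of Theorem 3

(i) It suffices to prove the rate along an arbitrary sequence $(P_n,\alpha_n,B_n)\in\Theta(L)$. By C2 and the Arzelà–Ascoli theorem, we may assume that $\alpha_n\to\alpha$, that $B_n\to B$, and that the first $k$ conditional moments converge uniformly. The limits satisfy (a). By C3, they also satisfy (b). Let $T_n$ be (2) at $\alpha_n$ under $P_n$, and let $T$ be its limit.

For each fixed nonzero $w\in B_{\mathbb C}$, the $l$th component of $T(w,\dots,w)$ is a polynomial in $\alpha^{\mathrm T}c_l$. By Lemma 4, it is almost surely nonzero. Apply this at one point of each irreducible component of the common projective zero set of the preceding components of $T$. Each new draw almost surely lowers the dimension of that set, so after $d\le r$ draws it is empty.

Almost surely, $H$ is also complementary to $B^\perp$. Hence $T(w,\dots,w)\ne0$ for nonzero $w\in H_{\mathbb C}$. Conditionally on the auxiliary draws, Lemma 3(i) gives
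$$\operatorname{dist}(T_n,\widehat V)\le\|T_n-\widehat T(\alpha_n)\|=O_P(n^{-1/2}).$$
Put $\delta_n=n^{-1/(2Q)}$. By Proposition 1, for each $e$ in step 3, some eigenvalue is within $O_P(\delta_n)$ of $u_n(e)$.

It remains to check the matching. Let $\Xi_n$ have columns $u_n(e_j)$. Some candidate $\Xi^*$ is within $O_P(\delta_n)$ of $\Xi_n$, and some eigenvalue $\widehat u$ is within $O_P(\delta_n)$ of $\Xi_n\theta$. The candidate $\widehat\Xi$ selected for $\widehat u$ satisfies
$$|(\widehat\Xi-\Xi^*)\theta|\le2|\Xi^*\theta-\widehat u|=O_P(\delta_n).$$
The candidates are independent of $\theta$, and their number is bounded. For any fixed real matrix $D$, we have $\Pr(|D\theta|<\rho\|D\|_{\mathrm{op}})\le\rho$. A union bound over pairs of candidates gives $\|\widehat\Xi-\Xi^*\|=O_P(\delta_n)$. The reported projection is a smooth function of $\widehat\Xi$, which proves (i).

(ii) Now $T(a)$ is linear in $a$. The vectors $v\in B^\perp$ that satisfy the hypothesis form a nonempty Zariski open cone. By rotational invariance, each $v=e+u(e)$ used in step 3 has a uniformly distributed direction in $B^\perp$. It therefore satisfies the hypothesis almost surely.

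For nonzero $(a,w)$, some derivative of (5) of order $Q-1$ is nonzero. Consider the linear map
$$(a,w)\mapsto T(a)(v,\cdot)+T(\alpha)(w,\cdot)\quad\text{on }\alpha^\perp\times B.$$
By Lemma 4, each successive test function almost surely lowers the dimension of its kernel, until the kernel is zero. The domain has dimension $r=J$, so the map is almost surely injective. The same holds after complexification and with $H$ in place of $B$. Since $T(\alpha)\ne0$, the map $a\mapsto T(a)$ is injective as well.

By Lemma 3(ii), $\widehat T\to T$ in probability. With probability tending to one, $\widehat V$ is therefore the range of $\widehat T$. Also, on a fixed neighbourhood of $(\alpha,u(e))$ in $(\alpha+\alpha^\perp_{\mathbb C})\times H_{\mathbb C}$,
$$\|\widehat T(a)(e+u,\cdot)\|\ge c\{|a-\alpha|+|u-u(e)|\}-\|\widehat T(\alpha)(v,\cdot)\| \tag{10}$$
for some $c>0$. The last term is $O_P(n^{-1/2})$.

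Write the forms along the path in Proposition 1 as $\widehat T(a)$, and rescale $a$ to lie in $\alpha+\alpha^\perp_{\mathbb C}$. The path starts within $O_P(n^{-1/2})$ of $(\alpha,u(e))$. By (9), the left side of (10) is $O_P(n^{-1/2})$ for as long as the path stays in the neighbourhood. By (10) and continuity, the path cannot leave a ball of radius $O_P(n^{-1/2})$. The matching argument now applies with $\delta_n=n^{-1/2}$. ∎

### A.6. Proof of Theorem 4

Let $\alpha(t)=(e^{\lambda_1t},\dots,e^{\lambda_qt})$, where the $\lambda_i$ are rationally independent. The $Q$ monomials of degree $k$ in $\alpha(t)$ are exponentials with distinct rates. Their derivatives of orders $0,\dots,Q-1$ at zero form a nonsingular Vandermonde matrix. Hence there are forms $F_0,\dots,F_{Q-1}$ of degree $k$ with
$$F_j\{\alpha(t)\}=t^j+O(t^Q).$$

Define
$$g_t(x)=\sin(x_1+tx_{d+1})+\sum_{i=2}^d\sin x_i,$$
and let $B_t$ be its $d$-dimensional index space. Its Taylor coefficients in $t$ are $h_0=g_0$ and $h_j=x_{d+1}^j\sin^{(j)}(x_1)/j!$ for $j\ge1$. Put
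$$\mu_0(\alpha,x)=\sum_{j=0}^{Q-1}F_j(\alpha)h_j(x),\qquad \mu_t(\alpha,x)=\mu_0(\alpha,x)+\frac{F_0(\alpha)}{F_0\{\alpha(t)\}}\big[g_t(x)-\mu_0\{\alpha(t),x\}\big].$$
Then $\mu_t\{\alpha(t),\cdot\}=g_t$. The coefficients of $\mu_t-\mu_0$ are $O(|t|^Q)$, uniformly on $\mathcal X$.

Let $P_t$ be given by (6) with $\mu=\mu_t$ and a fixed small $\tau$. For small $t_0$ and $|t|\le t_0$, the pair $(\alpha(t)/|\alpha(t)|,B_t)$ is a nonpolynomial reduction. By compactness, these triples all belong to $\Theta(L)$ when $L$ is large. The conditional densities are at least $\eta/2$, so the chi-square divergence of $P_t$ from $P_0$ is at most $Ct^{2Q}$.

Take an integer $K\ge2N'/\gamma$, and set $t_i=i\rho n^{-1/(2Q)}$ for $1\le i\le K$. The chi-square divergence between the $n$-fold products is at most $\exp\{C(K\rho)^{2Q}\}-1$. For small $\rho$, all $t_i\le\min(t_0,1)$, and each $P_{t_i}^n$ is within $\gamma/2$ of $P_0^n$ in total variation.

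The open balls of radius $\rho n^{-1/(2Q)}/4$ about the $B_{t_i}$ are disjoint, and the list meets at most $N'$ of them. Some ball is therefore met with probability at most $\gamma/2$ under $P_0$. It is met with probability at most $\gamma$ under the corresponding $P_{t_i}$. This proves the bound with $c=\rho/4$.

It remains to verify uniqueness. Every $\mu_t(\alpha,\cdot)$ has the form $h=b_0g_t+\sum_{j\ge1}b_jh_j$. If all $b_j$ with $j\ge1$ vanish, a $k$-pair of dimension $d$ must have $B=B_t$.

Otherwise, suppose that $\partial_vh=0$. This identity extends to $\mathbb R^p$ by analyticity. The highest power of $x_{d+1}$ forces $v_1=0$. Linear independence of the remaining terms then forces $v_{d+1}=0$. If $b_0\ne0$, it also forces $v_2=\dots=v_d=0$, so $\dim B>d$. If $b_0=0$, then $B$ contains the $(d+1)$th coordinate direction, along which the $Q$th derivative of $h$ vanishes. This contradicts (b). ∎

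### A.7. Proof of Theorem 5

Let $\widehat D_l$ be the estimator of $D_l$, and put $S_l^2=n\sum_i|W_i(\nabla\varphi_l)|^2$, where the weights are computed componentwise. By Lemma 3, $ES_l^2\le C$ uniformly in $l$ and $n$. We have $|\widehat D_l|\le S_l$ and
$$|\widehat D_l(z)-\widehat D_l(z')|\le S_l\Big[n^{-1}\sum_i\min\{2,|z-z'||Y_i|\}^2\Big]^{1/2}.$$
Together with Lemma 3(ii), this gives $\widehat D_l\to D_l$ in probability, uniformly on compact sets. Truncating the sum over $l$ and the integral over $t$ then gives $\sup_{\alpha,B}|\widehat\Delta-\Delta|\to0$ in probability.

The function $\Delta$ is continuous on a compact parameter space. It vanishes exactly when the conditional characteristic function of $\alpha^{\mathrm T}Y$ has zero derivative along $B^\perp$. Since $\mathcal X$ is convex and carries all the mass of $X$, this is equivalent to $(\alpha,B)\in\mathcal R$. Thus $\Delta$ is bounded away from zero outside any open set containing $\mathcal R$, which proves (i).

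Under the conditions of (ii), Lemma 3(i) gives $E\widehat\Delta^2(\alpha,B)=O(1/n)$. By Theorem 3,
$$\widehat\Delta(\alpha,\widehat B)\le\widehat\Delta(\alpha,B)+C\|\Pi_{\widehat B}-\Pi_B\|\Big(\sum_l2^{-l}S_l^2\Big)^{1/2}=O_P(n^{-1/(2Q)}).$$
This is below $1/\log n$ with probability tending to one. ∎
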